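# Almost Sure Stability of Long Sequential Partial Update LMS Filters with Stationary Gaussian Input

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sequential Partial Update LMS algorithm (S-LMS) splits the $N$ taps of an adaptive filter into $P$ groups and adapts one group per sample. Godavarti and Hero showed, under the independence assumption, that for stationary signals it converges in the mean whenever LMS does, whatever the partition. We remove the independence assumption and study almost sure stability of a long tapped delay line with unit-power stationary circular Gaussian input. The answer then depends on the partition. Fix $P$ and $\gamma\in(0,2)$, the range in which LMS with step size $\mu=\gamma/N$ is stable for large $N$. If the input has a positive spectrum and its correlations satisfy $\sum|m||r(m)|<\infty$, we prove that S-LMS is almost surely exponentially stable for all but a vanishing fraction of the partitions. The standard even/odd partition behaves differently. For every $\gamma\in(0,2)$ we give a fixed Gaussian moving average input on which, for all large even $N$, LMS converges and even/odd S-LMS diverges almost surely.

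## 1. INTRODUCTION

Partial updates are most useful for long filters, where adapting every coefficient at every sample is expensive [2, 4]. S-LMS is a particularly simple scheme, since its schedule is fixed in advance. The basic design question is whether a step size that is safe for LMS remains safe for S-LMS.

Douglas [2] analyzed the algorithm for small step sizes. Godavarti and Hero [1] proved that, for stationary signals and any partition, mean convergence of LMS implies that of S-LMS at every step size. They reported finding no stationary signal that separates the two algorithms. Their proof treats successive regressors as independent, although consecutive regressors of a delay line share $N-1$ samples, and they asked for an analysis without this assumption.

Their later paper [3] has results without independence for sufficiently small step sizes, and studies a variant that draws a new random group at every iteration. Frequency-dependent step-size bounds for periodic inputs appear in [5]. For full update LMS, the delay line has been treated by exact moment recursions for short filters [6, 7] and by an approximate wave theory for long ones [8]. We know of no rigorous result for S-LMS on a long delay line that covers the whole step-size range of LMS.

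We prove two such results, both for stationary circular Gaussian input and large $N$.

* If the spectrum is positive and the correlations decay fast enough, almost every partition is almost surely stable at any given step size below the LMS limit (Theorem 1). The partition is chosen once, so the schedule is still periodic.
* The even/odd partition diverges almost surely on a suitable low-pass input, at any prescribed fraction of the LMS limit (Theorem 2).

The first proof regards S-LMS as an LMS filter in a feedback loop. For a random partition the power gain of the loop is asymptotically at most $(P-1)\gamma/(2P-\gamma)$, whatever the spectrum. This is less than one exactly when $\gamma<2$. We turn this variance estimate into a spectral bound using creation and annihilation operators. See [9] for their use in matrix concentration, and [10] for spectral radius bounds for matrices with independent entries. The second proof uses Herman's subharmonicity method [11].

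Section 2 defines the algorithm and the notion of stability. Section 3 treats full update LMS, and Section 4 treats almost every partition. Section 5 contains the even/odd example, and Section 6 concludes.

## 2. ALGORITHM DESCRIPTION

Let $\{x_k\}$ be a zero-mean stationary circular complex Gaussian sequence with $r(m)=E\,x_{k+m}\bar x_k$, $r(0)=1$ and spectrum $S(\omega)=\sum_m r(m)e^{-im\omega}$. Its law may depend on $N$. We always assume, for a constant $C_0$ independent of $N$,

$$\sum_m(1+|m|)|r(m)|\le C_0.\tag{A1}$$

In Section 4 we also assume

$$\min_\omega S(\omega)\ge(\log N)^{-C_0}.\tag{A2}$$

Both hold, for large $N$, for every fixed ARMA input with positive spectrum.

Put $X_k=[x_k\ \cdots\ x_{k-N+1}]^T$ and $R=EX_kX_k^H$. A partition gives each tap $j\in\{0,\dots,N-1\}$ a label $c_j\in\mathbb Z/P\mathbb Z$. Let $I_k$ be the diagonal projection onto the taps with $c_j\equiv k \pmod P$. With desired response $W_{opt}^HX_k+n_k$, the coefficient error $V_k=W_k-W_{opt}$ of S-LMS obeys

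$$V_{k+1}=(I-\mu I_kX_kX_k^H)V_k+\mu I_kX_k\bar n_k,\qquad \mu=\gamma/N.$$

LMS is the case $P=1$. Let $\Phi(k,t)$ be the transition matrix from time $t$ to time $k$. The input is mixing, so by [12], almost surely,

$$\lambda:=\lim_{n\to\infty}\frac1n\log\|\Phi(n,0)\|=\lim_{n\to\infty}\frac1nE\log\|\Phi(n,0)\|=\inf_{P\mid n}\frac1nE\log\|\Phi(n,0)\|.$$

If $\lambda<0$, the noise-free error tends to zero exponentially. With i.i.d. noise of finite variance, $V_k$ then approaches a unique periodically stationary solution [13]. If $\lambda>0$, the noise-free error grows exponentially for almost every $V_0$. From now on we set the noise to zero and write $e_k=X_k^HV_k$.

Since $\log\|\Phi(n,0)\|\le\mu\sum_{k<n}|X_k|^2$, for $P\mid n$ we have

$$n\lambda\le-2+Cn\Pr\big(\|\Phi(n,0)\|>e^{-2}\big)^{1/2}.\tag{1}$$

Taking determinants gives

$$\log\|\Phi(n,0)\|\ge N^{-1}\sum_{k<n}\log\big|1-\mu|I_kX_k|^2\big|.\tag{2}$$

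Any nonempty finite sum $\mu\sum_t|x_t|^2$ has density at most $1/\mu$, being a sum of independent exponentials, one of which has mean at least $\mu$. Hence the logarithms in (2) have $L^2$ norm $O(\log N)$.

**Notation.** All limits are as $N\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$. We write $Y\prec y$ if $\|Y\|_{L^p}=O(N^\epsilon y)$ for all $p<\infty$ and $\epsilon>0$. This relation is preserved by products and by maxima over polynomially many indices, and it implies $|Y|\le N^\epsilon y$ w.o.p.

The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Vectors and matrices are extended by zero when convenient, and $(Uv)_j=v_{j-1}$ is the shift on $\ell^2(\mathbb Z)$. For the entrywise product $\circ$ we use Schur's bound $\|B_1\circ B_2\|\le\max_k(B_1)_{kk}\|B_2\|$, valid for $B_1\ge0$.

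## 3. ANALYSIS: FULL UPDATE LMS

We start with an averaging bound. The argument is familiar from Toeplitz covariance estimation [14].

**Lemma 1.** *Let $\{u_t\}$ be a zero-mean circular Gaussian sequence whose covariance operator has norm $O(1)$, and let $\mathbf u_k=[u_k\cdots u_{k-N+1}]^T$. For an interval $\mathcal I$ of $m\le N^{O(1)}$ integers, w.o.p.*

$$\Big\|\sum_{k\in\mathcal I}(\mathbf u_k\mathbf u_k^H-E\mathbf u_k\mathbf u_k^H)\Big\|\le\sqrt{(m+N)N}\,\log^3N.$$

*Proof.* Set to zero the samples that do not occur, and sum over all $k\in\mathbb Z$. This adds two end pieces. Each is bounded by the squared supremum of the Fourier transform of at most $N$ samples, which is $O(N\log^2N)$ both w.o.p. and in mean.

The completed sum is Toeplitz. Its symbol is a trigonometric polynomial of degree less than $N$. Each value of the symbol is a centered Gaussian quadratic form of variance $O((m+N)N)$, and such forms have exponential tails on the scale of their standard deviation. A union bound over $8N$ equally spaced frequencies controls the supremum. □

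By polarization, the same bound holds up to a constant for cross products of two jointly circular Gaussian sequences.

On a horizon of $n$ steps put $\mathbf X=[X_0\cdots X_{n-1}]$ and $\Gamma=\mathbf X^H\mathbf X$. Let $\Lambda$ be the $n\times n$ matrix with ones strictly below the diagonal. For $\nu\in(\pi/n)\mathbb Z\cap(-\pi,\pi]$ let $f_\nu=(e^{i\nu k})_{0\le k<n}$ and $E_\nu=\operatorname{diag}f_\nu$. A Fourier expansion of period $2n$ gives

$$\Lambda=\sum_\nu\beta_\nu f_\nu f_\nu^H,\qquad \Lambda\circ B=\sum_\nu\beta_\nu E_\nu BE_\nu^H,\qquad|\beta_\nu|\le\frac C{1+n|\nu|}.\tag{3}$$

In particular $\|\Lambda\circ B\|\le C\log n\,\|B\|$. The matrix $\Lambda+I/2$ has the same expansion with coefficients $\beta'_\nu=\beta_\nu+1/(4n)$, which obey the same bound.

**Lemma 2.** *Suppose $R\ge L^{-1}I$ with $\log N\le L\le N^3$. Let $\Phi_0$ be the transition matrix of LMS with step size $a=\alpha/N$, and let $\ell=N\lceil L^{30}\rceil$. For fixed $\alpha\in(0,2)$, w.o.p.*

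$$\|\Phi_0(k,t)\|\le e^{1-(k-t)/\ell}\qquad(0\le t\le k\le N^{100}),\tag{4}$$

*and $\lambda<0$ for large $N$. For fixed $\alpha>2$, $\lambda>0$ for large $N$.*

*Proof.* We have $a|X_k|^2-\alpha\prec N^{-1/2}$. For $\alpha>2$ the claim follows from (2).

For $\alpha<2$ use the identity

$$|V_{k+1}|^2=|V_k|^2-a(2-a|X_k|^2)|e_k|^2.$$

It shows that w.o.p. every step is nonexpansive. On a window of $n=N\lceil L^9\rceil$ steps, Lemma 1 gives $I\le a\mathbf X\mathbf X^H\le CL^9I$. The errors solve $(I+a\Lambda\circ\Gamma)e=\mathbf X^HV_0$, and this matrix has norm at most $CL^{10}$. Hence $a|e|^2\ge C^{-1}L^{-20}|V_0|^2$.

Each window therefore contracts by a factor $1-C^{-1}L^{-20}$, and $\ell$ steps contain at least $L^{21}/2$ windows. This proves (4), and (1) gives $\lambda<0$. □

## 4. ANALYSIS: ALMOST EVERY PARTITION

Let the labels be independent and uniform, and put $\zeta=e^{2\pi i/P}$. For $\iota=(j,l)$ with $0\le j<N$ and $1\le l<P$, write $\sigma_\iota=\zeta^{-lc_j}$.

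The monomials $\prod_j\zeta^{-m_jc_j}$, $m_j\in\mathbb Z/P\mathbb Z$, form an orthonormal basis for functions of the labels. Call tap $j$ *occupied* in a monomial if $m_j\ne0$, and let $q_j$ project onto such monomials. Let $\mathcal H_d$ be the space of $\mathbb C^n$-valued combinations of monomials with at most $d$ occupied taps. For a matrix $K$ depending on the labels, $[K]_d$ denotes multiplication by $K$, compressed to $\mathcal H_d$.

Two lemmas prepare the main theorem. The first concerns only the labels, and the second only the input.

**Lemma 3.** *Fix $P\ge2$ and $\theta\in(0,1)$. There are $\epsilon>0$ and $b>1$ for which the following holds for large $N$. Let $L=N^\epsilon$, $n\le LN$ and $d\le L$. Let $F_\iota$ and $G_\iota^H$ be deterministic matrices of the same size, with $n$ rows, and put $\eta(B)=\sum_\iota F_\iota G_\iota B(F_\iota G_\iota)^H$. Suppose that, for all $\iota,\iota'$ and $t\ge0$,*

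$$\Big\|\sum F_\iota F_\iota^H\Big\|,\ \Big\|\sum G_\iota^HG_\iota\Big\|,\ \|F_\iota\|_F,\ \|G_\iota\|_F\le L,\tag{5}$$

$$\|G_\iota F_{\iota'}\|\le LN^{-1/2},\qquad\|\eta^t(I)\|\le L\theta^t.\tag{6}$$

*Put $K'=\sum\sigma_\iota F_\iota G_\iota$. If $K=\sum\sigma_\iota A_\iota$ has deterministic coefficients and $\|[K-K']_d\|\le N^{-1/3}$, then $E\|K^t\|_F^2\le N^2b^{-2t}$ for $t\le d$.*

*Proof.* **The adjoint variance.** Let $\eta^*$ be the trace adjoint of $\eta$. Expanding it twice gives, for $t\ge2$,

$$\|\eta^{*t}(I)\|\le L\cdot\frac{L^2}N\sum_\iota\operatorname{tr}F_\iota^H\eta^{*(t-2)}(I)F_\iota\le\frac{L^4}N\operatorname{tr}\eta^{t-2}(I)\le L^6\theta^{t-2}.$$

Fix $\theta<\theta_1<\theta_2<1$ and put $Q=\sum_t\theta_1^{-t}\eta^{*t}(I)$. Then $I\le Q\le L^CI$ and $\eta^*(Q)\le\theta_1Q$. The same construction applies to $\eta$.

**Splitting $K'$.** Write

$$\sigma_\iota=q_j\sigma_\iota(1-q_j)+q_j\sigma_\iota q_j+(1-q_j)\sigma_\iota q_j,$$

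and correspondingly $[K']_d=K_++K_\circ+K_-$. Each of the products $K_-K_+$, $K_-K_\circ$, $K_\circ K_+$ and $K_\circ^2$ has in its middle the block matrix $(q_jG_\iota F_{\iota'}q_{j'})_{\iota,\iota'}$. On a given monomial this matrix has at most $dP$ nonzero block rows and columns. By (5) and (6), all four products have norm at most $L^CN^{-1/2}$.

**Powers of $K_\pm$.** Put $s_\iota=q_j\sigma_\iota(1-q_j)$ and $Z_{\iota\iota'}=F_\iota^HQF_{\iota'}$. For $\psi\in\mathcal H_d$,

$$\|Q^{1/2}K_+\psi\|^2\le\sum_{\iota,\iota'}\langle s_\iota G_\iota\psi,\ Z_{\iota\iota'}s_{\iota'}G_{\iota'}\psi\rangle.$$

Since $s_{jl}^*s_{jl'}=\delta_{ll'}(1-q_j)$, the terms with $j=j'$ total at most $\langle\psi,\eta^*(Q)\psi\rangle$. For $j\ne j'$ the operators $s_\iota^*$ and $s_{\iota'}$ commute, so the term is at most $\|Z_{\iota\iota'}\|\|q_{j'}G_\iota\psi\|\|q_jG_{\iota'}\psi\|$ in modulus. By symmetry these terms total at most

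$$\sum_{\iota,\iota'}\|Z_{\iota\iota'}\|\,\|q_{j'}G_\iota\psi\|^2.\tag{7}$$

By (5), $\sum_\iota\|Z_{\iota\iota'}\|_F^2\le L^C$, and so $\sum_\iota\|Z_{\iota\iota'}\|\le L^C\sqrt N$.

Suppose now that $\psi=K_+\psi'$. Then $\psi=\sum F_\iota\phi_\iota$ with $\phi_\iota=q_j\phi_\iota$ and $\sum\|\phi_\iota\|^2\le L\|\psi'\|^2$. The coefficients of any one monomial $m$ therefore satisfy

$$|G_\iota\psi(m)|^2\le dPL^2N^{-1}\sum_{\iota''}|\phi_{\iota''}(m)|^2.$$

Each monomial contributes to (7) for at most $dP$ values of $\iota'$. Thus (7) is at most $L^CN^{-1/2}\|\psi'\|^2$.

For small $\epsilon$, the numbers $u_t=\|Q^{1/2}K_+^t\psi\|^2$ consequently obey $u_{t+1}\le\theta_1u_t+o(1)u_{t-1}$ for $t\ge1$. Hence $\|K_+^t\|\le L^C\theta_2^{t/2}$. The adjoint of $K_-$ has the form of $K_+$, with $F_\iota$ and $G_\iota^H$ exchanged, so $K_-$ obeys the same bound.

**The resolvent.** Fix $1<b<\theta_2^{-1/2}$. For $|z|\le b$,

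$$I-z[K]_d=(I-zK_-)(I-zK_\circ)(I-zK_+)+O(L^CN^{-1/3}).$$

Each factor has an inverse of norm at most $L^C$. For the middle factor this follows from $\|K_\circ^2\|=o(1)$. So $\|(I-z[K]_d)^{-1}\|\le L^C$ if $\epsilon$ is small, and Cauchy's estimate gives $\|[K]_d^t\|\le L^Cb^{-t}$.

For a constant vector $v$ and $t\le d$ we have $K^tv=[K]_d^tv$. Summing over a basis of $\mathbb C^n$ finishes the proof. □

Now fix $\gamma\in(0,2)$, let $N\le n\le N(\log N)^{O(1)}$, and put

$$a=\frac\mu P,\qquad\alpha=\frac\gamma P,\qquad\theta=\frac{(P-1)\alpha}{2-\alpha}=\frac{(P-1)\gamma}{2P-\gamma}<1.$$

Define the $n\times n$ matrices $\xi_j=\operatorname{diag}(x_{k-j})_k$, $D=\operatorname{diag}(\zeta^k)_k$ and

$$M=(1-\tfrac\alpha2)I+a(\Lambda+\tfrac12I)\circ\Gamma,\qquad H=M^{-1},\qquad B=a^2H\big((\Lambda\Lambda^H)\circ\Gamma\big)H^H.$$

Since $M+M^H=(2-\alpha)I+a\Gamma$, we have $\|H\|\le2$ for every input. Note also that $\sum_j\xi_j^HY\xi_j=Y\circ\Gamma$ for any $Y$, that $\max_j\|\xi_j\|\prec1$, and that $\|\mathbf X\|\prec\sqrt N$. Call $\nu$ *low* if $|\nu|\le\pi/(2P)$.

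**Lemma 4.** *There is a deterministic matrix $0\le\Psi\le(\theta+o(1))I$ such that, uniformly in $j,j'$, in $1\le l<P$ and in low $\nu,\nu'$,*

$$a\,f_\nu^H\xi_jD^lH\xi_{j'}^Hf_{\nu'}\prec N^{-1/2},\tag{8}$$

$$a\,f_\nu^H\Big(\sum_{l=1}^{P-1}\xi_jD^lBD^{-l}\xi_j^H-\Psi\Big)f_{\nu'}\prec N^{-1/2}.\tag{9}$$

*Proof.* We use two dimension-free Gaussian inequalities: Meyer's bound for the divergence [15, Sec. 1.5] and Pisier's inequality [16]. Let $x'$ be an independent copy of $x$, and write $du[x']$ for the derivative of $u$ in the direction $x'$. For $p\ge2$ and smooth $u,F$ with polynomially bounded derivatives,

$$\Big\|\sum_tx_tu_t-\sum_{t,t'}r(t-t')\frac{\partial u_t}{\partial\bar x_{t'}}\Big\|_{L^p}\le C_p\big(\|u\|_{L^p}+\|du[x']\|_{L^p}\big),\tag{10}$$

$$\|F-EF\|_{L^p}\le C_p\|dF[x']\|_{L^p}.\tag{11}$$

Here $C_p$ depends only on $p$ and $C_0$.

**Approximate shift invariance.** Put $\nabla Y=U^{-1}YU-Y$. Then

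$$\|\nabla(YY')\|_F\le\|\nabla Y\|_F\|Y'\|+\|Y\|\|\nabla Y'\|_F,\qquad\|\nabla H\|_F\le\|H\|^2\|\nabla M\|_F+2\|H\|.$$

Away from the boundary rows and columns, $\nabla\mathbf X^H$ vanishes and

$$(\nabla\Gamma)_{kt}=\bar x_{k+1}x_{t+1}-\bar x_{k+1-N}x_{t+1-N}.$$

Thus $\|\nabla\mathbf X^H\|_F\prec\sqrt N$ and $\|\nabla M\|_F\prec1$.

Let $J_t$ project onto the times $k>t$. Put $O=\sqrt aH\mathbf X^H$ and $O_t=\sqrt aHJ_t\mathbf X^H$, so that $B=a\sum_{t=0}^{n-1}O_tO_t^H$. We conclude that

$$\|Y\|+\|\nabla Y\|_F\prec1\quad\text{for }Y=H,\ HJ_t,\ O,\ O_t,\ B.\tag{12}$$

**Integration by parts.** The form in (8), and each random summand in (9), can be written as $a\sum_ke^{i\varphi k}x_{k-j}w_k$. Here $\varphi=2\pi l/P-\nu$, and

$$w=H\xi_{j'}^Hf_{\nu'}\qquad\text{or}\qquad w=BD^{-l}\xi_j^Hf_{\nu'}.$$

By (3) and $dH=-H(dM)H$, we have $|w|+|dw[x']|\prec\sqrt N$. It remains to evaluate the derivative sum in (10).

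A derivative in $\bar x$ acts on the occurrences of $\mathbf X^H$ in $w$. An occurrence of the form $YE_\omega\mathbf X^Hv$ contributes

$$\sum_{k,k',m}e^{i\varphi k+i\omega k'}Y_{kk'}\,r(k-k'+m-j)\,v_m.$$

This has modulus at most $C_0|v||T|$, where $T_m=\sum_ke^{i(\varphi+\omega)k}Y_{k,k-m}$. Cauchy–Schwarz and summation by parts give

$$|T|\le\min\Big(n\|Y\|,\ \frac{\sqrt{n+1}\,\|\nabla Y\|_F}{|1-e^{i(\varphi+\omega)}|}\Big).\tag{13}$$

For $|\omega|\le\pi/P$ the denominator is bounded below. The occurrences are of four kinds.

1. Those inside $H$ or $H^H$. By (3), each gives a sum over $\omega$ with $Y\in\{H,B\}$ and $|v|\prec|\beta'_\omega|$. The terms with $|\omega|\le\pi/P$ total $\prec\sqrt N$. For the others $|\beta'_\omega|=O(1/n)$, and summing (13) again gives $\prec\sqrt N$.
2. Those in the middle of $B$. There are $n$ terms, with $Y=HJ_t$, $\omega=0$ and $|v|\prec1/N$. They total $\prec\sqrt N$.
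3. The last factor of $w$ in (8). Here $Y=H$, $\omega=\nu'$, and $v$ is a coordinate vector. The contribution is $\prec\sqrt N$.
4. The last factor of $w$ in (9). Summed over $l$, it contributes exactly $f_\nu^H(\tilde R\circ B)f_{\nu'}$. Here $\tilde R\ge0$ is the Toeplitz matrix of $\tilde r(m)=r(m)\sum_{l=1}^{P-1}\zeta^{lm}$.

This proves (8).

Put $\Psi=\tilde R\circ EB$ and $F=af_\nu^H(\tilde R\circ B)f_{\nu'}$. For a unit direction $h$ we have $\|d\mathbf X[h]\|_F\le\sqrt N$. Hence $\sup_h\|dM[h]\|_F\prec1$ and $\sup_h\|dB[h]\|_F\prec1$. Since $|dF[h]|\le Ca\sqrt n\,\|dB[h]\|_F$, the gradient of $F$ is $\prec N^{-1/2}$. Now (11) gives (9).

**The bound on $\Psi$.** The formula for $M+M^H$ gives

$$OO^H=H+H^H-(2-\alpha)HH^H\le(2-\alpha)^{-1}I.\tag{14}$$

Because $H$ is lower triangular, the rows $k>t$ of $O_t$ are the leading rows of $O$ computed from the input shifted by $t+1$. By stationarity, $EB$ is dominated by a compression of the Toeplitz operator $a\sum_{t\in\mathbb Z}U^tE[OO^H]U^{-t}$. Entrywise multiplication by $\tilde R$ preserves this order. Taking the symbol of the resulting Toeplitz operator, we get

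$$\|\Psi\|\le\sup_\omega\,a\,E\operatorname{tr}(O^HT_\omega O),\qquad(T_\omega)_{k'k}=\tilde r(k-k')e^{-i(k-k')\omega}.$$

The operator $T_\omega$ is positive semidefinite with diagonal $P-1$. By (A1) and (12), $\|T_\omega O-OT_\omega\|_F\le C\|\nabla O\|_F\prec1$. Since $\|O\|_F\le\sqrt N$, (14) yields

$$a\,E\operatorname{tr}(O^HT_\omega O)=a\,E\operatorname{tr}(O^HOT_\omega)+o(1)\le\frac{aN(P-1)}{2-\alpha}+o(1)=\theta+o(1).\qquad\square$$

**Theorem 1.** *Fix $P\ge2$, $\gamma\in(0,2)$ and $C_0$. Let the input be stationary circular Gaussian with unit power, satisfying (A1) and (A2), and let $\mu=\gamma/N$. There is a constant $C$ such that, for every $p$, all but a fraction $O(N^{-p})$ of the partitions satisfy*

$$\lambda\le-\frac1{N(\log N)^C}.$$

*If $P\mid N$, the same holds among the partitions into groups of equal size.*

The exceptional set may depend on $\gamma$ and on the input law. By Lemma 2, the theorem covers every fixed $\gamma\ne2$ at which long LMS filters are stable.

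*Proof.* Apply Lemma 2 with step size $a=\mu/P$ and $L=(\log N)^{C_0}$. Put $d=\lceil\log^2N\rceil$ and $n=P\ell\lceil\log^4N\rceil$.

**The feedback equation.** We have $\mu(I_k)_{jj}=a+a\sum_{l\ge1}\sigma_{jl}\zeta^{lk}$. With $M_1=I+a\Lambda\circ\Gamma$, the errors therefore solve

$$e=e^0+Ke,\qquad e^0=M_1^{-1}\mathbf X^HV_0,\qquad K=-aM_1^{-1}\sum_{j,l}\sigma_{jl}\,\xi_j^H\Lambda\xi_jD^l.$$

The matrix $K$ is strictly lower triangular. By variation of constants,

$$e_k^0=X_k^H\Phi_0(k,0)V_0,\qquad K_{kt}=-X_k^H\Phi_0(k,t+1)(\mu I_t-aI)X_t\quad(k>t).\tag{15}$$

**The hypotheses of Lemma 3.** Let $\Lambda'$ be the part of the expansion (3) with low $\nu$. Factor it as $\Lambda_1\Lambda_2$, where $\Lambda_2$ has rows $|\beta_\nu|^{1/2}f_\nu^H$, and $\Lambda_1$ has columns $|\beta_\nu|^{1/2}f_\nu$ multiplied by the phases of the $\beta_\nu$. Put

$$F_{jl}=F_j=-\sqrt aH\xi_j^H\Lambda_1,\qquad G_{jl}=\sqrt a\Lambda_2\xi_jD^l.$$

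Since $\sum|\beta_\nu|=O(\log N)$, Schur's bound shows that the two sums in (5) are $\prec1$. The Frobenius norms are $\prec1$ as well, because $a\|\Lambda_1\|_F^2=a\|\Lambda_2\|_F^2\le an\sum|\beta_\nu|$. By (8), $\|G_\iota F_{\iota'}\|\prec N^{-1/2}$.

The rows and columns of $\Lambda''=\Lambda-\Lambda'$ have bounded Euclidean norm, by Parseval's identity. For $\Delta_{jl}=aH\xi_j^H\Lambda''\xi_jD^l$, Schur's bound then gives

$$\Big\|\sum\Delta_\iota\Delta_\iota^H\Big\|+\Big\|\sum\Delta_\iota^H\Delta_\iota\Big\|\prec N^{-1}.$$

Split $\sigma_\iota=\sigma_\iota q_j+q_j\sigma_\iota(1-q_j)$ and use $\sum_jq_j\le d$ on $\mathcal H_d$. Cauchy–Schwarz, applied to the first part and to the adjoint of the second, gives $\|[\sum\sigma_\iota\Delta_\iota]_d\|\prec N^{-1/2}$.

Moreover $M_1-M=\frac12\operatorname{diag}(\alpha-a|X_k|^2)$ has norm $\prec N^{-1/2}$. By (3), $\|M_1K\|\prec1$ uniformly in the labels. Together these bounds give $\|[K-K']_d\|\le N^{-1/3}$ w.o.p.

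For the variance condition put

$$B'=a\sum_jF_j\Lambda_2\Lambda_2^HF_j^H=a^2H\big((\Lambda'\Lambda'^H)\circ\Gamma\big)H^H.$$

Then $\eta(I)\le P\max_j\|\xi_j\|^2B'$. The block row $[aH\xi_j^H\Lambda'']_j$ has norm $\prec N^{-1/2}$, so $\|B-B'\|\prec N^{-1/2}$. By (9), $\sum_lG_{jl}BG_{jl}^H$ differs from $a\Lambda_2\Psi\Lambda_2^H$ by $\prec N^{-1/2}$ in norm, for every $j$. Hence w.o.p.

$$\eta(B')\le(\theta+o(1))B'+N^{-2/5}I.$$

For $B''=B'+N^{-1/5}I$ it follows that $\eta(B'')\le(\theta+o(1))B''$. Thus (6) holds w.o.p., with $(1+\theta)/2$ in place of $\theta$.

**Decay.** Condition on an input for which these bounds, (4) and $\max_{k<n}|X_k|^2\le2N$ all hold. By Lemma 3 and Markov's inequality, w.o.p. over the labels, $\|K^t\|\le b^{d/4-t}$ for all $t\le d$. Then $\|\sum_{t\ge d}K^t\|\le2d\,b^{-d/2}$.

Let $|V_0|=1$. By (4) and (15), $|K_{kt}|\le Ce^{-(k-t)/\ell}$ and $|e_k^0|\le C\sqrt Ne^{-k/\ell}$. Using these for the first $d$ terms of $e=\sum_tK^te^0$ gives

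$$|e_k|\le(Cn)^{d+1}e^{-k/\ell}+N^2b^{-d/2}.$$

Substitute this in $V_n=\Phi_0(n,0)V_0-\sum_t\Phi_0(n,t+1)(\mu I_t-aI)X_te_t$. We obtain

$$\|\Phi(n,0)\|\le(Cn)^{d+2}e^{-n/\ell}+N^4b^{-d/2}\longrightarrow0.$$

So $\|\Phi(n,0)\|\le e^{-2}$ w.o.p. jointly in the input and the labels. By Markov's inequality, for all but a fraction $O(N^{-p})$ of the partitions the failure probability over the input is at most $N^{-4}$. For these partitions (1) gives $\lambda\le-1/n$.

Finally, the groups have equal sizes with probability at least $(N+1)^{-P}$, so conditioning on this event preserves the conclusion. □

## 5. EXAMPLE: EVEN AND ODD UPDATES

Take $P=2$ and $c_j=j\bmod2$. The update direction $I_kX_k$ then contains only the even-numbered samples. This decimation folds a spectral peak at $\omega=0$ onto $\omega=\pi$, where the input may provide very little damping. Consider the unit-power spectrum

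$$S(\omega)=(1+\rho\cos\omega)S_0(\omega),\qquad S_0(\omega)=\frac12+\frac1{2q}\Big|\sum_{m=0}^{q-1}e^{2im\omega}\Big|^2.\tag{16}$$

It describes a moving average of order $2q-1$.

**Theorem 2.** *For every $\gamma\in(0,2)$ there is $q_0$ with the following property. Fix $q\ge q_0$, let $N$ be even and sufficiently large, and let $1-(\log N)^{-20}\le\rho\le1$. For the circular Gaussian input (16) and $\mu=\gamma/N$, LMS has $\lambda<0$ and even/odd S-LMS has $\lambda>0$.*

For $\rho=1$ the input does not depend on $N$. For $\rho=1-(\log N)^{-20}$ it satisfies (A2), so almost every other partition is stable on the same signal.

*Proof.* Since $S\ge(1+\rho\cos\omega)/2$, the covariance of any $m$ consecutive samples is at least $C^{-1}m^{-2}I$. Lemma 2 gives the statement for LMS.

The notation below is local to this section. Constants $C$ depend only on $\gamma$, whereas $o(1)$ terms may depend on all the fixed parameters. Put $\alpha=\gamma/2$, $c=\rho/2$ and $s=\max S_0=(q+1)/2$. Let $r_0$ be the correlation sequence of $S_0$, which is supported on even lags.

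**Step 1: splitting the input.** Let $z_t=x_t$ for even $t$ and $z_t=0$ for odd $t$. Write

$$x_t=z_t+c(z_{t-1}+z_{t+1})+y_t.$$

Then $y$ is supported on odd times. A covariance computation shows that $y$ is independent of $z$, and that its correlations are the Fourier coefficients of

$$(1-\rho^2\cos^2\omega)S_0(\omega)\ge\frac{\sin^2(q\omega)}{2q}.$$

We may therefore write $y_t=(u_t-u_{t-2q})/\sqrt{8q}+y'_t$. Here $u$ is unit white noise on the odd times, and $u,y',z$ are independent circular Gaussian sequences.

Let $Z_k$ and $Y_k$ be the regressors formed from $z$ and $y$. The recursion is $V_{k+1}=V_k-\mu Z_kX_k^HV_k$. Given $z$, the matrix $\Phi$ is a polynomial in $\bar y$ alone, so $\log\|\Phi\|$ is plurisubharmonic in $\bar y$.

**Step 2: reduction to a test signal.** Let $g$ be a large constant depending on $\gamma$, let $\tau=g^{-8}$, and assume $q\ge9g^2/(\alpha\tau)$. Put $\vartheta=(\log N)^{-10}$. Choose a multiple $T$ of $\lceil\log^7N\rceil$ with $\alpha s\vartheta^2T\to\tau$, and put

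$$n=TN,\qquad\kappa=\frac g{\alpha sT}.$$

Divide time into *blocks* of length $n$, and blocks into *segments* of length $N\lceil\log^7N\rceil$. Define the kernels

$$a^0_m=\frac{e^{i\vartheta m}}{2N}\mathbf 1\{N/2\le m<N\},\qquad a^1_m=-(-1)^ma^0_m,\qquad a=a^0+a^1.$$

Thus $a$ is supported on odd lags. In every second block we use the adjoint kernels, obtained by replacing $a_m$ with $\overline{a_{-m}}$.

Measuring time from the start of a block, put

$$\hat u=(\bar a*z)\mathbf 1_{[0,n-2N)},\qquad\hat y_t=\frac{\hat u_t-\hat u_{t-2q}}{1-e^{2iq\vartheta}}.$$

The regressors $\hat Y_k$ of $\hat y$ vanish outside the block. Away from the cutoffs, $\hat y=\overline{\tilde a}*z$ with $\|\tilde a-a\|_{\ell^1}=o(1)$. The $O(q)$ samples at the cutoffs have variance $o(1)$, so Lemma 1 applies to $\hat y$. The quadratic form $|\hat u|^2$ has mean at most $(1+o(1))sT/8$ and standard deviation $O(s\sqrt T)$. Hence $|\hat u|^2\le sT$ w.o.p.

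Given $z$, the components of $u$ along the unit vectors $\hat u/|\hat u|$ of the different blocks are independent standard circular Gaussians. By the sub-mean-value inequality, deleting $y'$ and the rest of $u$ cannot increase $E[\log\|\Phi\|\mid z]$.

The average over the phase of one remaining component $\chi$ is convex and nondecreasing in $\log|\chi|$. Also $E\log|\chi|=-0.288\ldots>\log\frac12$. By Jensen's inequality, replacing each modulus by a number at most $1/2$ again cannot increase the expectation. The signal $\kappa\hat y$ corresponds to a squared modulus

$$\frac{8q\kappa^2|\hat u|^2}{|1-e^{2iq\vartheta}|^2}\le\frac{2g^2}{\alpha\tau q}+o(1)<\frac14.$$

It thus suffices to bound $\|\Phi\|$ from below when $y=\kappa\bar\upsilon\hat y$ in each block, for arbitrary phases $|\upsilon|=1$.

Cut the taps into intervals of lengths between $\sqrt N$ and $2\sqrt N$. Let $\Pi$ project orthogonally onto the vectors that are a multiple of $(-e^{i\vartheta})^j$ on each interval. In Steps 3–6 we work on an event that depends only on $z$ and holds w.o.p. On it, throughout the first $N^3$ blocks:

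* the bounds of Lemma 1 for $z$, $\hat y$ and their cross products hold on every segment, with $N$ or $N+1$ taps;
* $|\hat u|^2\le sT$;
* $\alpha_k:=\mu|Z_k|^2$ satisfies $|\alpha_k-\alpha|\le N^{-1/3}$;
* $\mu|\Pi Z_k|^2\le N^{-1/3}$.

The last condition holds w.o.p. because $\Pi$ has rank at most $\sqrt N$.

**Step 3: an energy inequality.** Put

$$p_k=Z_k^HV_k,\qquad b_k=Z_{k-1}^HV_k,\qquad h_k=p_k+b_k,\qquad w_k=Y_k^HV_k.$$

Since $Z_{k+1}^HZ_k=0$, we have $e_k=p_k+c(b_k+p_{k+1})+w_k$ and $b_{k+1}=p_k-\alpha_ke_k$. Hence

$$e_k=\beta(h_k+h_{k+1})+\varepsilon_k,\qquad\beta=\frac c{1-c\alpha},\qquad\varepsilon_k=\frac{(1-\rho)p_k+w_k+c(\alpha_k-\alpha)e_k}{1-c\alpha}.\tag{17}$$

Define $\mathcal E_k=|V_k|^2+\mu\beta(|b_k|^2-|p_k|^2)$. Because $\alpha\beta\le\alpha/(2-\alpha)<1$, this is comparable to $|V_k|^2$. We have

$$|V_{k+1}|^2-|V_k|^2=-\mu\operatorname{Re}\bar e_k(2p_k-\alpha_ke_k),\qquad 2p_k-\alpha_ke_k=2b_{k+1}+\alpha_ke_k.$$

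Insert (17), pairing $h_k$ with $2p_k-\alpha_ke_k$ and $h_{k+1}$ with $2b_{k+1}+\alpha_ke_k$. This gives

$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k={}&-\mu\beta\big[(1-\alpha_k\beta)|h_k|^2+(1+\alpha_k\beta)|h_{k+1}|^2\big]\\&-\mu\operatorname{Re}\bar\varepsilon_k\big[\alpha_k\beta(h_{k+1}-h_k)+2p_k-\alpha_ke_k\big].\end{aligned}$$

For sequences on one block write $\|p\|_\mu^2=\mu\sum_{k<n}|p_k|^2$, and put

$$\mathcal M^2=\max_{k\le n}|V_k|^2+\|h\|_\mu^2+\|e\|_\mu^2.$$

Summing the energy identity and using (17), we get

$$\mathcal M^2\le C\big(|V_0|^2+\|\varepsilon\|_\mu^2+\|\varepsilon\|_\mu\|p\|_\mu\big).\tag{18}$$

**Step 4: averaging.** Let $A^0$ and $A^1$ be the $N\times N$ Toeplitz matrices of $a^0$ and $a^1$. Each value of $a^1*(V-\Pi V)$ receives contributions from at most two tap intervals. Hence $|a^1*(V-\Pi V)|\le CN^{-1/4}|V|$, and likewise for the adjoint kernel. Summing alternating signs on each interval gives $\|\Pi A^0\|_F=o(1)$. Also $a^0+Ua^0=(1+e^{-i\vartheta})a^0$ except at two lags. Therefore

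$$\|\Pi(A^0+A^1)-A^1\Pi\|=o(1),\qquad|a*V|\le|\Pi V|+|V+UV|+o(|V|).\tag{19}$$

Let $V_k^\circ$ be the value of $V$ at the start of the segment containing $k$. Within a segment, $V_k-V_k^\circ$ is a partial sum of $-\mu Z_te_t$. By (3), replacing $V_k$ by $V_k^\circ$ in $p_k$, $h_k$ or $\hat Y_k^HV_k$ changes that sequence, in $\|\cdot\|_\mu$, by at most $O_q(\log^8N)\|e\|_\mu=o(\sqrt T)\mathcal M$.

After this replacement, Lemma 1 allows us to substitute means for the outer products on each segment. For fixed $V$, the sum of $E|Z_k^HV|^2$ over two consecutive times is $\langle V,r_0*V\rangle$, which lies between $|V|^2/2$ and $s|V|^2$. For $h_k$ replace $V$ here by $V+UV$, and for $\hat Y_k$ replace it by $\tilde a*V$. The two end segments contribute a negligible fraction. We obtain

$$\|p\|_\mu\le(1+o(1))\sqrt{\alpha sT}\,\mathcal M,\qquad\frac1n\sum_{k<n}|V_k^\circ+UV_k^\circ|^2=o(\mathcal M^2),$$

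where the second estimate uses $\|h\|_\mu\le\mathcal M$. Together with (19), it gives

$$\|w\|_\mu\le\kappa\sqrt{\alpha sT}\big(\max_k|\Pi V_k|+o(\mathcal M)\big).$$

Recall that $1-\rho\le\vartheta^2$. It follows that $\|\varepsilon\|_\mu=o(\mathcal M)$ and

$$\|\varepsilon\|_\mu\|p\|_\mu\le C\tau\mathcal M^2+Cg\mathcal M\max_k|\Pi V_k|.$$

For large $g$, (18) becomes

$$\mathcal M\le C|V_0|+Cg\max_k|\Pi V_k|.\tag{20}$$

**Step 5: the motion of $\Pi V$.** Insert (17) in $\Pi V_m-\Pi V_0=-\mu\sum_{k<m}\Pi Z_ke_k$.

After reindexing, the $h$ terms equal $-\mu\beta\sum\Pi(Z_k+Z_{k-1})h_k$, plus two boundary terms of size $o(\mathcal M)$. A unit vector $v$ in the range of $\Pi$ satisfies $|v+Uv|\le\vartheta+CN^{-1/4}$. Testing against such vectors bounds the sum by $C\vartheta\sqrt{\alpha sT}\|h\|_\mu\le C\sqrt\tau\mathcal M$.

The terms with $1-\rho$ and $\alpha_k-\alpha$ contribute at most $C\tau\mathcal M$.

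For the $w$ term, the sum of $EZ_k\hat Y_k^H$ over two consecutive times is the Toeplitz matrix of $r_0*\tilde a$. This equals $s(A^0+A^1)+o(1)$, because $S_0(\vartheta)\to s$. Since $\kappa\mu ns/2=g$, averaging as in Step 4 and using (19) gives

$$\Pi V_m=\Pi V_0-\frac{g'}n\sum_{k<m}A^1\Pi V_k^\circ+O(\sqrt\tau\mathcal M),\qquad g'=\frac{\upsilon g}{1-c\alpha}.$$

Here $g\le|g'|\le2g$. Now $(A^1)^2=0$, so $A^1\Pi V_m=A^1\Pi V_0+O(\sqrt\tau\mathcal M)$. Substituting back, and then using (20), we find

$$\Pi V_m=\Big(I-\frac mng'A^1\Big)\Pi V_0+O(g^{-3}\mathcal M),\qquad\mathcal M\le C|V_0|+Cg^2|\Pi V_0|.\tag{21}$$

**Step 6: an expanding cone.** Up to diagonal unitary factors, the nonzero block of $A^1$ is $1/(2N)$ times the triangular all-ones matrix of order $N/2$. Its two largest singular values thus satisfy $s_1\to1/(2\pi)$ and $s_2\to1/(6\pi)$. Let $A^1v=s_1v'$, with $v,v'$ unit singular vectors. Define

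$$\mathcal K(v)=\{V:\ |V|\le g^2|v^H\Pi V|,\ \ |\Pi V|\le2|v^H\Pi V|\}.$$

Suppose $V_0\in\mathcal K(v)$ and $|v^H\Pi V_0|=1$. By (21), $\mathcal M\le Cg^2$, so the error term there is at most $1$ for large $g$. Consequently

$$|v'^H\Pi V_n|\ge|g'|s_1-3,\qquad|\Pi V_n|\le|g'|(s_1+2s_2)+3,\qquad|V_n|\le Cg^2.$$

For large $g$, these imply $V_n\in\mathcal K(v')$ and $|v'^H\Pi V_n|\ge3$. The next block uses $(A^1)^H$, and maps $\mathcal K(v')$ into $\mathcal K(v)$ with the same gain.

The vector $\Pi v$ lies in $\mathcal K(v)$, since $|\Pi v|\to1$. Put $K_0=nN^3$. By Step 2, $E[\log\|\Phi(K_0,0)\|\mid z]\ge N^3$ w.o.p. On the complementary event use (2) and Cauchy–Schwarz. Writing $\phi(K)=E\log\|\Phi(K,0)\|$, we conclude that

$$\phi(K_0)\ge N^3/2.\tag{22}$$

**Step 7: infinite time.** We claim that, for even $K\ge N$,

$$\phi(2K+5N)\ge2\phi(K)-CN^2\log K.\tag{23}$$

Factor $\Phi(2K+5N,0)=\Phi_2J\Phi_1$, where $J$ consists of the middle $5N$ steps. Let $v_1$ be a leading left singular vector of $\Phi_1$, and $v_2$ a leading right singular vector of $\Phi_2$. Then

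$$\|\Phi_2J\Phi_1\|\ge\|\Phi_2\|\,\|\Phi_1\|\,|f|,\qquad f=v_2^HJv_1.$$

Neither $\Phi_1$ nor $\Phi_2$ involves the samples in $[K,K+4N)$. By the covariance bound at the start of the proof, the input on this horizon contains an independent white component of variance $C^{-1}K^{-2}$. Condition on everything except that component on $[K,K+4N)$. Then $f$ is a polynomial of degree at most $10N$ in $8N$ independent real Gaussians.

If $t$ is one of these variables, with mean $m$, then for every complex $t_0$,

$$E\log|t-t_0|\ge\log(1+|t_0|)-C\log K-\log(1+|m|).$$

Factor $f$ in one variable at a time and apply this bound to each root. It follows that $E\log|f|$ is at least the expected logarithm of the largest coefficient modulus, minus $CN^2\log K$.

Let $t_1=K+2N$ and $|m|<N$. The coefficient of $x_{t_1}\bar x_{t_1+m}$ in $f$ is

$$-\mu\,(J_2^Hv_2)^HU^m(J_1v_1).$$

Here $J_1$ and $J_2$ are the first and last $N$ steps of $J$, with the samples in $[K,K+4N)$ set to zero. Passing to real coordinates changes the size of the quadratic coefficients by only a constant factor.

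As $m$ varies, these numbers are the coefficients of a product of two polynomials of degree less than $N$. Gelfond's inequality [17, Lemma 1.6.11] bounds the largest coefficient of such a product below by $4^{-N}$ times the product of the largest coefficients of the factors. So one of them has modulus at least $C^{-N}/(\|J_1^{-1}\|\|J_2^{-1}\|)$.

Each step $I-\mu ZX^H$ has inverse $I+\mu ZX^H/(1-\mu|Z|^2)$. The density bound after (2) therefore gives $E\log\|J_1^{-1}\|+E\log\|J_2^{-1}\|\le CN\log N$. This proves (23).

Iterate (23) with $K_{m+1}=2K_m+5N$. By (22), $2^{-m}\phi(K_m)\ge N^3/2-CN^2\log N$ for every $m$, while $2^{-m}K_m\le K_0+5N$. Hence $\lambda\ge1/(4n)>0$. □

The constants in Steps 3–6 are uniform for $\gamma\le1$, so $q_0=O(1/\gamma)$. For such $\gamma$, long even/odd filters diverge on (16) once $\mu N\max_\omega S(\omega)$ exceeds an absolute constant.

## 6. CONCLUSION

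Under the independence assumption, mean stability of LMS carries over to S-LMS for every partition [1]. For almost sure stability on a long delay line with stationary circular Gaussian input, the partition matters. Under (A1) and (A2), almost every partition is stable at any fixed fraction, less than one, of the LMS limit. The even/odd partition can fail at any such fraction. This suggests drawing the partition at random once, at design time, which leaves the number of updates per sample unchanged.

Several questions remain. We have not estimated how large $N$ must be, exhibited an explicit stable partition, or shown that random partitions fail for $\gamma>2$. Our theorems concern sample paths and make no claim about convergence of moments. Extensions to real or non-Gaussian inputs would need new versions of Lemma 4 and of the subharmonicity argument.
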